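\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{notation}[thm]{Notation}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CY}{\mathcal{Y}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dxi}{\,\bar d\xi}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title[Nonlinear filtering with correlated L\'evy noise]
{Nonlinear filtering with additive correlated L\'evy noise: criteria for a
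square integrable conditional density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a signal with Lipschitz drift, observed through a bounded measurable
function. Signal and observation are perturbed additively by dependent L\'evy
processes, and the observation also by an independent Brownian motion. With no
condition on the L\'evy measures or on their copula, we show that the Zakai
equation is well posed and that a square integrable initial density stays square
integrable.

Singular initial laws are treated by means of a symbol $\Psi$, which measures the
signal noise left undetermined by the observed jumps. After the critical time for
the integrability of $e^{-t\Psi}$, the unnormalized filter started at almost any
point has a density whose $L^2$-norm has a finite second moment. No earlier time
works for all coefficients. If $\Psi(\xi)/\log|\xi|\to\infty$, every initial law is
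regularized immediately. If $\Psi$ grows at least like a power, we obtain the
optimal Sobolev exponent, up to the endpoint. In dimension one, for a differentiable
homogeneous copula such as the Clayton copula, $\Psi$ is comparable to the real part
of the symbol of the whole signal noise. Thus the common jumps alone can create the
density.
\end{abstract}

\maketitle

\section{Introduction}

In stochastic filtering one looks for the conditional law of a hidden signal, given
the past of a noisy observation. A basic question is whether this law has a density,
and how smooth the density is. It arises as soon as one estimates a discontinuous
functional, such as the probability that the signal exceeds a threshold. If signal
and observation jump together, the observation reveals the times of these jumps and
carries information on their sizes. Only the uncertainty that remains can spread out
the conditional law.

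Fernando and Hausenblas \cite{FH} studied this question on the real line for the model
\begin{equation}\label{model}
dX=b(X)\,dt+dL_0+dL_1,\qquad dY=g(X)\,dt+dL_2+dW,
\end{equation}
where $b$ is Lipschitz and the pure jump L\'evy processes $L_1,L_2$ are linked by a
twice differentiable L\'evy copula. Their main result \cite[Theorem 3.1]{FH} gives a
unique conditional density, obtained from the Zakai equation. It assumes that $X(0)$
has a square integrable density, that the independent noise $L_0$ has lower
Blumenthal--Getoor index larger than one, and that $g$ lies in $C^2_b$ and in a Sobolev
space. Moreover, $L_1$ and $L_2$ must have positive jumps and finite variation, and the
operators describing the common jumps must have order at most one and satisfy an
integrability condition. The common jumps are treated there as a perturbation, which
the smoothing by $L_0$ has to absorb.

Related work falls into three groups. The first concerns the filtering equations
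themselves; see \cite{CC} for common jump times and \cite{MP} for a model equation of
stable type. The second concerns the propagation of a given initial density; see for
instance \cite{QD}. The strongest results of this kind known to us are those of Davie,
Germ and Gy\"ongy \cite{DGG} in $L^p$ and of Germ and Gy\"ongy \cite{GG} in Sobolev
spaces. They allow state dependent noise coefficients, which we do not. On the other
hand, they require second moments and a Lipschitz function $g$, they give no gain of
regularity, and at an observed jump the signal moves by a function of the state and of
the observed jump size. The third group concerns the creation of densities without
conditioning, for L\'evy processes \cite{HW,KS} and for equations with drift
\cite{NS,Ku}. The method of \cite{NS} varies a jump time, and in \eqref{model} the times
of the common jumps are fixed by the observation.

In this paper the dimensions, the L\'evy measures and the dependence between the jumps
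are arbitrary, $b$ is Lipschitz, and $g$ is only bounded and measurable. We show that
the conclusion of \cite[Theorem 3.1]{FH} holds under the sole additional assumption
that $X(0)$ has a square integrable density. We then remove this assumption as well,
by means of a \emph{residual symbol} $\Psi$. The critical time for the integrability of
$e^{-t\Psi}$ is exactly the time after which, for all $b$ and $g$ and almost every
starting point, the unnormalized filter has a finite mean square $L^2$-norm. The
Hartman--Wintner condition $\Psi(\xi)/\log|\xi|\to\infty$ gives this property for all
$t>0$ and all initial laws. If $\Psi$ is almost increasing in $|\xi|$, the condition is
also necessary, for each fixed $b$ and $g$. If $\Psi$ grows at least like $|\xi|^\gamma$
and $g$ is $\delta$-H\"older, the density belongs to $H^s$ for
$s<\min\{\gamma,\gamma/2+\delta\}$, and this exponent cannot be raised. Finally, in
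dimension one and for a differentiable homogeneous copula, $\Psi$ is comparable to the
real part of the symbol of $L_0+L_1$, whatever the margins are. In this case the common
jumps smooth the filter to the same order as unobserved jumps, and $L_0$ may vanish.

Several of our tools are known. The equation for the expected tensor square of a solution
is used for uniqueness in \cite{LH}. The $L^2$-estimates with Gaussian kernels go back to
Kurtz and Xiong \cite{KX}, and \cite{DGG} builds on them. We also use commutator bounds as
in \cite{DL}, Nash's argument as in \cite{Co}, and H\"older's inequality for Schatten
norms as in the proof of the Golden--Thompson inequality \cite{Si}. The constant through
which the copula enters is the copula version of the maximal correlation of a L\'evy
process. The latter was identified by Chang and Chen \cite{ChCh}, who computed it for
stable processes by a Hilbert type inequality.

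Section \ref{s2} introduces the model and proves that the Zakai equation is well posed.
Section \ref{s3} contains the main result, Theorem \ref{main}, and its application to
copulas, Corollary \ref{corcop}. The auxiliary results are proved in the appendices: the
equation for second moments in Appendix \ref{aA}, the inequality for copulas in Appendix
\ref{aB}, and the estimate for almost every starting point in Appendix \ref{aC}.

\begin{notation}
For a finite measure $\mu$ on $\RR^d$ we write $\mu(f)=\int f\,d\mu$ and
$\hat\mu(\xi)=\int e^{i\xi\cdot x}\mu(dx)$. With $\bar d\xi=(2\pi)^{-d}d\xi$ we put
\[
|\mu|_{H^s}^2=\int(1+|\xi|^2)^s|\hat\mu(\xi)|^2\dxi\in[0,\infty],\qquad L^2=H^0 .
\]
Thus $|\mu|_{L^2}<\infty$ if and only if $\mu$ has a square integrable density, with which
it is then identified. The symbol $\psi$ of a L\'evy process $L$ is defined by
$\EE e^{i\xi\cdot L(t)}=e^{-t\psi(\xi)}$. Recall that $|\psi|^{1/2}$ is continuous and
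subadditive. We put $\chi_n=\chi(\cdot/n)$, where $\chi\in C_c^\infty$, $0\le\chi\le1$, and
$\chi=1$ on the unit ball. Constants $C$ may change from line to line.
\end{notation}

\section{Problem setting and the Zakai equation}\label{s2}

The following assumptions are in force throughout the paper.
\begin{itemize}
\item $L_0$ is a L\'evy process in $\RR^d$ with symbol $\psi_0$ and L\'evy measure $\nu_0$.
It may have a Gaussian part, and it may vanish.
\item $L=(L_1,L_2)$ is a L\'evy process in $\RR^d\times\RR^{d'}$ without Gaussian part and
with L\'evy measure $\nu$. The L\'evy measure of $L_i$ is $\nu_i$, and the symbol of $L_1$
is $\psi_1$.
\item $W$ is a Brownian motion in $\RR^{d'}$, $X_0$ has law $\pi_0$, and $X_0,L_0,L,W$ are
independent under $\PP$.
\item $b:\RR^d\to\RR^d$ is Lipschitz with constant $\ell$, and $g:\RR^d\to\RR^{d'}$ is
bounded and Borel.
\end{itemize}
Let $(X,Y)$ solve \eqref{model} with $X(0)=X_0$ and $Y(0)=0$. We write $Z=L_0+L_1$, denote
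its generator by $A$, and put $\CA=b\cdot\nabla+A$. The completed filtration of $Y$ is
$(\CY_t)$, and $\pi_t$ is the conditional law of $X(t)$ given $\CY_t$.

On $\{z\ne0\}$ we disintegrate $\nu(dy,dz)=\nu_{1,z}(dy)\,\nu_2(dz)$ with a probability
kernel $\nu_{1,z}$. As in \cite{FH}, where this kernel is expressed through the copula, we set
\[
\Theta_zf(x)=\int[f(x+y)-f(x)]\,\nu_{1,z}(dy),\qquad
\phi_z(\xi)=\int(e^{i\xi\cdot y}-1)\,\nu_{1,z}(dy).
\]
By Jensen's inequality, $z\mapsto\int(1\wedge|y|)\,\nu_{1,z}(dy)$ belongs to $L^2(\nu_2)$.
Up to constants, this function dominates $|\phi_z(\xi)|$ and, for $f\in C_c^\infty$, the norms
$|\Theta_zf|_\infty$ and $|\Theta_zf|_{L^2}$.

\begin{defn}
The \emph{residual symbol} of the model is
\begin{equation}\label{Psi}
\Psi(\xi)=2\re\psi_0(\xi)+2\re\psi_1(\xi)-\int|\phi_z(\xi)|^2\,\nu_2(dz).
\end{equation}
\end{defn}

We have $2\re\psi_1(\xi)=\int|e^{i\xi\cdot y}-1|^2\nu(dy,dz)$, and the mean minimizes the
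mean square deviation. Therefore
\begin{equation}\label{var}
\Psi(\xi)=2\re\psi_0(\xi)+\min_\zeta\int|e^{i\xi\cdot y}-\zeta(z)|^2\,\nu(dy,dz)\ \ge 0,
\end{equation}
where $\zeta$ runs over the Borel functions with $|\zeta|\le1$ and $\zeta(0)=1$. The last term
is the error made in predicting a jump of the signal from the observed jump. We show in Appendix
\ref{aA} that $\Psi$ is the symbol of a symmetric L\'evy process.

Next we change the measure. Fix $T>0$ and put $Y^c=Y-L_2$ and
\[
V(t)=\exp\Big(\int_0^tg(X(r))\cdot dY^c_r-\frac12\int_0^t|g(X(r))|^2dr\Big),
\qquad d\QQ=V(T)^{-1}d\PP .
\]
Apply Girsanov's theorem conditionally on $(X_0,L_0,L)$. Under $\QQ$ this triple keeps its
law, and $Y^c$ is a Brownian motion independent of it. \emph{From now on $\EE$ denotes
expectation under $\QQ$.} The horizon $T$ is arbitrary, and its choice does not affect the
statements below. Since $L_2$ is determined by its jumps, which are those of $Y$, the filtration
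$(\CY_t)$ is generated by the $\QQ$-L\'evy process $(Y^c,L_2)$. In particular it is right
continuous.

By a theorem of Yor \cite{Yor} (see also \cite[Chapter 2]{BC}), the conditional laws of a
c\`adl\`ag process with respect to a complete right continuous filtration have a version which
is c\`adl\`ag for weak convergence. We take this version of $\pi$, and the c\`adl\`ag version of
the strictly positive martingale $\sigma(t)=\EE[V(t)\mid\CY_t]$. The unnormalized filter is
$\rho_t=\sigma(t)\pi_t$. By Bayes' formula, $\rho_t(f)=\EE[V(t)f(X(t))\mid\CY_t]$ for bounded
Borel $f$.

Let $\tilde\eta_2$ be the compensated jump measure of $L_2$. The Zakai equation reads
\begin{equation}\label{zakai}
u_t(f)=\pi_0(f)+\int_0^tu_r(\CA f)\,dr+\int_0^tu_r(fg)\cdot dY^c_r
+\int_0^t\!\!\int u_{r-}(\Theta_zf)\,\tilde\eta_2(dz,dr)
\end{equation}
for $f\in C_c^\infty(\RR^d)$. If $L_1$ is the sum of its jumps and jumps only together with
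$L_2$, its generator is $\int\Theta_z\,\nu_2(dz)$, and \eqref{zakai} becomes the equation of
\cite{FH}. A \emph{measure valued solution} is a $(\CY_t)$-adapted, weakly c\`adl\`ag process
of finite nonnegative measures satisfying \eqref{zakai}. An \emph{$L^2$-valued solution} is a
$(\CY_t)$-adapted process satisfying \eqref{zakai} which is c\`adl\`ag for the weak topology of
$L^2$. No moment condition is imposed in either case.

\begin{thm}\label{wp}
For every $\pi_0$, the process $\rho$ is the unique measure valued solution of \eqref{zakai}.
Moreover, $\pi_t=\rho_t/\sigma(t)$, where
\begin{equation}\label{mass}
\sigma(t)=1+\int_0^t\rho_r(g)\cdot dY_r^c,\qquad \EE\,\sigma(t)^2\le e^{|g|_\infty^2t}.
\end{equation}
If $\pi_0\in L^2$, there is at most one $L^2$-valued solution.
\end{thm}

\begin{proof}
\emph{Existence.} For $f\in C_c^\infty$, the process $M(t)=f(X(t))-f(X_0)-\int_0^t\CA f(X(r))dr$
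is a square integrable martingale driven by $L_0$ and $L$, and
\begin{equation}\label{ito}
d\big(Vf(X)\big)=V\CA f(X)\,dt+V(fg)(X)\cdot dY^c+V\,dM .
\end{equation}
The increments of $(Y^c,L_2)$ after time $r$ are independent of the past. Hence
$\EE[V(r)h(X(r))\mid\CY_t]=\rho_r(h)$ for $r\le t$ and bounded $h$. This gives the first two
terms on the right of \eqref{zakai}. By the martingale representation theorem
\cite[Section 5.3]{Ap}, every square integrable $\CY_t$-measurable variable has the form
\[
c+\int_0^t\alpha_r\cdot dY_r^c+\int_0^t\!\!\int\beta_r(z)\,\tilde\eta_2(dz,dr)
\]
with square integrable $(\CY_r)$-predictable integrands. Its covariance with the martingale part
of \eqref{ito} is
\[
\EE\int_0^tV(r)\Big[\alpha_r\cdot(fg)(X(r))+\int\beta_r(z)\,\Theta_zf(X(r))\,\nu_2(dz)\Big]dr .
\]
Conditioning the integrand on $\CY_r$, we see that this is also its covariance with the sum of the
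two stochastic integrals in \eqref{zakai} for $u=\rho$. Thus $\rho$ solves \eqref{zakai}.

\emph{The total mass.} Let $u$ be any measure valued solution. Since $b$ has at most linear growth,
$\CA\chi_n\to0$ pointwise and boundedly. Also $\Theta_z\chi_n\to0$ pointwise, and
$\sup_n|\Theta_z\chi_n|_\infty\in L^2(\nu_2)$. The paths of $u_t(1)$ are bounded on $[0,T]$, so
$f=\chi_n$ gives in the limit $u_t(1)=1+\int_0^tu_r(g)\cdot dY_r^c$. As
$|u_r(g)|\le|g|_\infty u_r(1)$, stopping and Gronwall's lemma yield
$\EE\,u_t(1)^2\le e^{|g|_\infty^2t}$. In particular \eqref{mass} holds.

\emph{Uniqueness for measures.} Let $u$ be the difference of two measure valued solutions, and
$m_t=\EE[u_t\otimes u_t]$. By \eqref{duh} in Lemma \ref{two}, the total variation norms satisfy
$\|m_t\|\le|g|_\infty^2\int_0^t\|m_r\|dr$. Hence $m_t=0$, and $\EE\,u_t(f)^2=m_t(f\otimes f)=0$.

\emph{Uniqueness in $L^2$.} Let $u$ be the difference of two $L^2$-valued solutions and
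$\tau=T\wedge\inf\{t:\int_0^t|u_r|_{L^2}^2dr\ge N\}$. Take an even probability density
$h\in C_c^\infty$, and put $f_y=\ep^{-d}h((\cdot-y)/\ep)$ and $v_t(y)=u_t(f_y)$. By It\^o's formula,
\[
\EE\,v_{t\wedge\tau}(y)^2=\EE\int_0^{t\wedge\tau}\Big[2v_r(y)\,u_r(b\cdot\nabla f_y)+|u_r(gf_y)|^2
+2v_rA^*v_r(y)+\int(\Theta_z^*v_r(y))^2\nu_2(dz)\Big]dr .
\]
We integrate against $\chi_n(y)\,dy$. We have $u_r(b\cdot\nabla f_y)=-b(y)\cdot\nabla v_r(y)+e_r(y)$,
where Young's inequality gives $|e_r|_{L^2}\le\ell\,|u_r|_{L^2}\int|x||\nabla h|dx$. Also
$\operatorname{div}(\chi_nb)$ is bounded uniformly in $n$. After an integration by parts, the first
two terms therefore contribute at most $C|u_r|_{L^2}^2$, uniformly in $n$ and $\ep$. The last two
terms have $L^1(dy)$-norm at most $C_\ep|u_r|_{L^2}^2$, and by Plancherel's theorem their sum has
integral $-\int\Psi|\hat v_r|^2\dxi\le0$. Letting $n\to\infty$ and then $\ep\to0$, we get
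\[
\EE|u_{t\wedge\tau}|_{L^2}^2\le C\,\EE\int_0^{t\wedge\tau}|u_r|_{L^2}^2dr\le CN .
\]
Gronwall's lemma and $N\to\infty$ give $u=0$.
\end{proof}

\section{Conditions for the existence and regularity of the density}\label{s3}

The regularity of $a\mapsto\PP(X(t)>a\mid\CY_t)$, and of similar quantities in higher dimensions,
is governed by the density of $\rho_t$. We now study this density in terms of the residual symbol.
We write $\rho^x$ for the unnormalized filter with $\pi_0=\delta_x$.

\begin{defn}
We call $\rho$ \emph{regular at time $t$} if $\EE|\rho_t|_{L^2}^2<\infty$. We put
\begin{gather*}
t_*=\inf\Big\{t>0:\int e^{-t\Psi(\xi)}d\xi<\infty\Big\},\qquad
\Lambda(\lambda)=\int_{\{\Psi\le\lambda\}}\bar d\xi,\\
\kappa^-=\liminf_{|\xi|\to\infty}\frac{\Psi(\xi)}{\log|\xi|},\qquad
\kappa^+=\limsup_{|\xi|\to\infty}\frac{\Psi(\xi)}{\log|\xi|},
\end{gather*}
with the conventions $\inf\emptyset=\infty$, $d/0=\infty$ and $d/\infty=0$. We call $\Psi$
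\emph{almost increasing} if $\Psi(\eta)\le C(1+\Psi(\xi))$ whenever $|\eta|\le|\xi|$.
\end{defn}

\begin{thm}\label{main}
Under the assumptions of Section \ref{s2}, the following statements hold with
$K=d\ell+|g|_\infty^2$.
\begin{itemize}
\item[(i)] Suppose that $\rho$ is regular at time $t_0\ge0$. Then, almost surely, $\rho_t$ and
$\pi_t$ have square integrable densities for all $t\ge t_0$, and $\rho$ is weakly c\`adl\`ag in
$L^2$ on $[t_0,\infty)$. Moreover,
\begin{equation}\label{energy}
\EE|\rho_t|_{L^2}^2+\EE\int_{t_0}^t\!\int\Psi|\hat\rho_r|^2\dxi\,dr
\le e^{K(t-t_0)}\,\EE|\rho_{t_0}|_{L^2}^2 .
\end{equation}
In particular, if $\pi_0\in L^2$, then $\rho$ is the unique $L^2$-valued solution of \eqref{zakai}.

\item[(ii)] For every $t>t_*$,
\begin{equation}\label{HS}
\sup_{x_0\in\RR^d}\int_{|x-x_0|\le1}\EE|\rho^x_t|_{L^2}^2\,dx<\infty .
\end{equation}
Hence, for Lebesgue almost every $x$, the filter $\rho^x$ is regular at all $t>t_*$. If $b=0$ and
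$g=0$, then no $\rho^x$ is regular at any $t<t_*$.

\item[(iii)] For every initial law, $\rho$ is regular at all $t>d/\kappa^-$. For every initial law,
it is regular at all $t>0$ if
\begin{equation}\label{test}
\int_1^\infty\lambda^{-2}\log^+\Lambda(\lambda)\,d\lambda<\infty .
\end{equation}

\item[(iv)] Conversely, fix any $b$, $g$ and $x$. Then $\rho^x$ is not regular at any $t<d/\kappa^+$.
If $\Psi$ is almost increasing, then $\rho^x$ is regular at all $t>0$ if and only if $\kappa^-=\infty$.

\item[(v)] Suppose that $\liminf_{|\xi|\to\infty}|\xi|^{-\gamma}\Psi(\xi)>0$ for some
$\gamma\in(0,2]$. Let $\delta\in[0,1]$ be such that $|g(x)-g(x')|\le C|x-x'|^\delta$; for $\delta=0$
this is no restriction. Then, for every initial law and $0<t_0<T$,
\begin{equation}\label{sob}
\sup_{t_0\le t\le T}\EE|\rho_t|_{H^s}^2<\infty\qquad\text{if } s<\min\{\gamma,\gamma/2+\delta\}.
\end{equation}
If $s<\min\{\gamma/2,\delta\}$, then $\rho$ is almost surely c\`adl\`ag in $H^s$ on $(0,\infty)$.
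\end{itemize}
\end{thm}

\begin{rem}
Theorem \ref{wp} and part (i) give the conclusion of \cite[Theorem 3.1]{FH} without its hypotheses on
the noise, on the copula and on the smoothness of $g$. The proof in \cite{FH} also produces a solution
with values in $H^{1/2}$. The semigroup estimate on which it rests requires
$\re\psi_0(\xi)\ge c|\xi|^\gamma$ for large $|\xi|$, with some $\gamma>1$. In that situation (v) applies
with $\delta=1$. It gives c\`adl\`ag paths in $H^{1/2}$, and values in $H^s$ for all $s<\gamma$ at each
$t>0$, without an initial density.

The necessity statements in (ii) and (iv) concern regularity as defined above, not mere absolute
continuity. We do not decide whether the null set in (ii) can be nonempty, nor whether \eqref{sob} holds
at the endpoint.
\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{An identity for weighted norms.} Let $w_r(\xi)$ be real and even in $\xi$. Assume that $w$ and
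$\partial_rw$ are continuous and bounded by $Ce^{-\ep|\xi|^2}$ for some $\ep>0$. Put
$k_r(y)=\int w_r(\xi)e^{i\xi\cdot y}\dxi$, and assume that $|y||\nabla k_r(y)|$ is bounded. For a weight
$w$ with kernel $k$ we write
\begin{align*}
N_t(w)&=\int w\,|\hat\rho_t|^2\dxi=\iint k(x-x')\,\rho_t(dx)\rho_t(dx'),\\
R_t(w)&=\iint\big[(b(x)-b(x'))\cdot\nabla k(x-x')+g(x)\cdot g(x')\,k(x-x')\big]\rho_t(dx)\rho_t(dx').
\end{align*}
Lemma \ref{two} applies to $F_r(x,x')=k_r(x-x')$. By \eqref{diff}, the operator $A^{(2)}$ acts on this
function by multiplying $w_r$ by $-\Psi$. Hence, for $t_0\le t$,
\begin{equation}\label{id}
\EE[N_t(w_t)\mid\CY_{t_0}]=N_{t_0}(w_{t_0})
+\EE\Big[\int_{t_0}^t\big(N_r(\partial_rw_r-\Psi w_r)+R_r(w_r)\big)dr\Bigm|\CY_{t_0}\Big].
\end{equation}

Suppose that $w(\xi)=\int_{[\ep,\infty)}e^{-a|\xi|^2}\vartheta(da)$ with a finite measure
$\vartheta\ge0$. Then $|y||\nabla k(y)|$ is bounded, and we claim that
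\begin{equation}\label{gauss}
|R_t(w)|\le K\,N_t(w).
\end{equation}
It suffices to take $w=e^{-a|\xi|^2}$. Then $k$ is a Gaussian density, so
$|y||\nabla k(y)|=-y\cdot\nabla k(y)$. The Fourier transform of this function is
$(d-2a|\xi|^2)w\le d\,w$. Since $\rho_t\ge0$ and $k\ge0$,
\[
|R_t(w)|\le\ell\,N_t\big((d-2a|\xi|^2)w\big)+|g|_\infty^2N_t(w)\le K\,N_t(w).
\]

\emph{Proof of (i).} Take $w_r=e^{-Kr-\ep|\xi|^2}$. By \eqref{gauss}, the integrand in \eqref{id} is at
most $-N_r(\Psi w_r)\le0$. Taking expectations and letting $\ep\downarrow0$ gives \eqref{energy}.
Furthermore, $N_t(w_t)$ is a nonnegative c\`adl\`ag supermartingale, and it increases to
$e^{-Kt}|\rho_t|_{L^2}^2$ as $\ep\downarrow0$. The maximal inequality yields
\[
\QQ\Big(\sup_{t_0\le t\le T}e^{-Kt}|\rho_t|_{L^2}^2>\lambda\Big)\le\lambda^{-1}\,\EE|\rho_{t_0}|_{L^2}^2 .
\]
Thus the paths are almost surely bounded in $L^2$ on $[t_0,T]$. They are c\`adl\`ag when tested against
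$C_c^\infty$, hence weakly c\`adl\`ag in $L^2$. The last assertion now follows from Theorem \ref{wp}.

\emph{Proof of (ii).} Estimate \eqref{HS} is Theorem \ref{thmC}. We apply it along a sequence
$t_n\downarrow t_*$ and use (i). If $b=0$ and $g=0$, then
$\EE|\rho_t^x|_{L^2}^2=\int e^{-t\Psi}\dxi$ by \eqref{free}, and this is infinite for $t<t_*$.

\emph{Proof of (iii).} Let $\varphi$ be a Bernstein function with $\varphi(0)=0$, that is, the Laplace
exponent of a subordinator (see \cite{SSV}). Then
\[
w_r(\xi)=\exp\big(-\ep|\xi|^2-(t-r)\varphi(|\xi|^2)\big),\qquad 0\le r\le t,
\]
is a mixture as in \eqref{gauss}, and $\partial_rw_r-\Psi w_r=(\varphi(|\xi|^2)-\Psi)w_r$. We use
\eqref{id}, \eqref{gauss} and Gronwall's lemma, and let $\ep\downarrow0$. For any constant $C_0$ we obtain
\begin{align}
\Psi\ge\varphi(|\cdot|^2)-C_0\quad&\Longrightarrow\quad
\EE|\rho_t|_{L^2}^2\le e^{(K+C_0)t}\int e^{-t\varphi(|\xi|^2)}|\hat\pi_0|^2\dxi,\label{up}\\
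\Psi\le\varphi(|\cdot|^2)+C_0\quad&\Longrightarrow\quad
\EE|\rho_t|_{L^2}^2\ge e^{-(K+C_0)t}\int e^{-t\varphi(|\xi|^2)}|\hat\pi_0|^2\dxi.\label{low}
\end{align}
If $t>d/\kappa^-$, choose $d/t<\kappa<\kappa^-$ and $\varphi(\lambda)=\frac\kappa2\log(1+\lambda)$. Then
\eqref{up} applies, and its right side is finite since $|\hat\pi_0|\le1$.

Now assume \eqref{test}. Put $f_r(\xi)=e^{-Kr-\ep|\xi|^2}\EE|\hat\rho_r(\xi)|^2$ and $n(r)=\int f_r\dxi$.
By \eqref{mass} we have $0\le f_r\le1$. The proof of (i) shows that $n$ is nonincreasing and that, for
almost every $r$ and all $\lambda>0$,
\[
n'(r)\le-\int\Psi f_r\dxi\le-\lambda\big(n(r)-\Lambda(\lambda)\big).
\]
The numbers $a_j=2\max\{1,\Lambda(2^j)\}$ are finite, nondecreasing and tend to infinity. While $n>a_j$ we
have $n'\le-2^{j-1}n$. So $n$ spends time at most $2^{1-j}\log a_{j+1}$ in $(a_j,a_{j+1}]$. By \eqref{test}
these times are summable. Given $t>0$, choose $J$ such that their sum over $j\ge J$ is less than $t$. Then
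$n(t)\le a_J$ for every $\ep$, and hence $\EE|\rho_t|_{L^2}^2\le e^{Kt}a_J$.

\emph{Proof of (iv).} Here $|\hat\pi_0|=1$. If $0<t<d/\kappa^+$, we apply \eqref{low} with
$\varphi(\lambda)=\frac\kappa2\log(1+\lambda)$ and $\kappa^+<\kappa<d/t$. The integral diverges.

In the second assertion, sufficiency follows from (iii). For necessity, write
$\Psi(\xi)=\xi\cdot Q\xi+\int(1-\cos\xi\cdot y)\,\nu_\Psi(dy)$ by the L\'evy--Khintchine formula. Let
$\varphi(\lambda)$ be the mean of $\Psi(\sqrt\lambda\,\eta)$ over a standard Gaussian vector $\eta$. Then
\[
\varphi(\lambda)=\lambda\operatorname{tr}Q+\int\big(1-e^{-\lambda|y|^2/2}\big)\,\nu_\Psi(dy)
\]
is a Bernstein function. Since $\min\{a,2\}\le3(1-e^{-a})$ for $a\ge0$, we have
$\Psi\le3\varphi(|\cdot|^2)$. If $\rho^x$ is regular at $t$, then \eqref{low} and the monotonicity of
$\varphi$ show that $R^de^{-3t\varphi(R^2)}$ is bounded in $R$. If this holds for all $t>0$, then
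$\varphi(R^2)/\log R\to\infty$. Subadditivity gives
$\Psi(R\eta)\le(1+|\eta|)^2\sup_{|\zeta|\le R}\Psi(\zeta)$. As $\Psi$ is almost increasing, it follows that
$\varphi(|\xi|^2)\le C(1+\Psi(\xi))$. Hence $\kappa^-=\infty$.

\emph{Proof of (v).} By (iii) and (i), $\EE|\rho_t|_{L^2}^2$ is bounded on $[t_0/2,T]$. Let $h$ be a real
radial Schwartz function such that $\hat h=1$ on $\{1\le|\xi|\le2\}$ and $\hat h=0$ outside
$\{1/2\le|\xi|\le4\}$. Put $h_j=2^{jd}h(2^j\cdot)$ and $w_j=\hat h_j^2$. The kernel of $w_j$ is
$k_j=h_j*h_j$.

Let $u\in L^2$ be real with compact support, and let $u_j=h_j*u$. Since $\nabla k_j$ is odd,
\begin{align*}
&\iint(b(x)-b(x'))\cdot\nabla k_j(x-x')\,u(x)u(x')\,dx\,dx'
=2\iint u(x)\,b(x)\cdot\nabla h_j(x-y)\,u_j(y)\,dx\,dy\\
&\qquad=2\iint u(x)\,(b(x)-b(y))\cdot\nabla h_j(x-y)\,u_j(y)\,dx\,dy+\int u_j^2\operatorname{div}b\,dy .
\end{align*}
As $\int|y||\nabla h_j|dy$ does not depend on $j$, this is at most $C|u|_{L^2}|u_j|_{L^2}$. The bound
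extends to all real $u\in L^2$ by continuity, because $|y||\nabla k_j|$ is integrable. Similarly,
$|h_j*(gu)-gu_j|_{L^2}\le C2^{-j\delta}|u|_{L^2}$, so that
\[
\iint g(x)\cdot g(x')\,k_j(x-x')\,u(x)u(x')\,dx\,dx'=|h_j*(gu)|_{L^2}^2
\le C|u_j|_{L^2}^2+C2^{-2j\delta}|u|_{L^2}^2 .
\]
We take $u=\rho_r$, for which $|u_j|_{L^2}^2=N_r(w_j)\le C|\rho_r|_{L^2}^2$. This gives
\[
R_r(w_j)\le C|\rho_r|_{L^2}N_r(w_j)^{1/2}+C2^{-2j\delta}|\rho_r|_{L^2}^2 .
\]
There is $c>0$ with $\Psi w_j\ge2c\,2^{j\gamma}w_j$ for all large $j$. Put $\delta'=\min\{\gamma/2,\delta\}$.
Young's inequality yields, for these $j$,
\begin{equation}\label{block}
R_r(w_j)-N_r(\Psi w_j)\le-c\,2^{j\gamma}N_r(w_j)+C_12^{-2j\delta'}|\rho_r|_{L^2}^2 .
\end{equation}
We insert this in \eqref{id} and solve the resulting differential inequality from time $t_0/2$. Then
\[
\sup_{t_0\le t\le T}\EE N_t(w_j)\le Ce^{-c2^{j\gamma}t_0/2}+C2^{-j(\gamma+2\delta')} .
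\]
Multiplying by $2^{2js}$ and summing over $j$ proves \eqref{sob}.

Finally, \eqref{id} and \eqref{block} show that
\[
N_t(w_j)+C_12^{-2j\delta'}\,\EE\Big[\int_t^T|\rho_r|_{L^2}^2dr\Bigm|\CY_t\Big],\qquad t_0\le t\le T,
\]
is a nonnegative supermartingale with initial mean at most $C2^{-2j\delta'}$. By the maximal inequality and
the Borel--Cantelli lemma, almost surely $\sup_{[t_0,T]}N_t(w_j)\le j^22^{-2j\delta'}$ for all large $j$.
For $s<\delta'$, the part of $\rho_t$ with frequencies $|\xi|>R$ therefore tends to zero in $H^s$ as
$R\to\infty$, uniformly on $[t_0,T]$. The part with $|\xi|\le R$ is c\`adl\`ag in $H^s$ by dominated
convergence. Hence so is $\rho$.
\end{proof}

The two exponents in \eqref{sob} come from the drift and from the function $g$. Neither can be raised.

\begin{prop}\label{sharp}
Let $d=d'=1$, $L=0$, $\pi_0=\delta_0$ and $\psi_0(\xi)=|\xi|^\gamma$ with $\gamma\in(0,2]$, and let
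$\delta\in[0,1]$. Then $\sup_{1\le t\le2}\EE|\rho_t|_{H^s}^2=\infty$ in each of the following cases:
\begin{itemize}
\item[(a)] $g=0$, $b$ is a suitable bounded Lipschitz function, and $s>\gamma$;
\item[(b)] $b=0$, $g$ is a suitable bounded $\delta$-H\"older function, and $s>\gamma/2+\delta$.
\end{itemize}
\end{prop}

\begin{proof}
For $k\ge1$ let $J_k=(2k\pi,2(k+1)\pi)$, with midpoint $c_k$. Let $\zeta_k\in C_c^\infty(J_k)$ be translates
of one nonnegative function, with $\zeta_k=1$ on $[c_k-3,c_k+3]$. Put
$p_k=\int_1^2\PP(|L_0(t)-c_k|\le1)\,dt>0$, and choose integers $n_k\ge\max\{k,p_k^{-k}\}$. In case (a) let
$b(x)=n_k^{-1}\sin(n_kx)$ on $J_k$. In case (b) let $g(x)=n_k^{-\delta}\sin(n_kx)$ on $J_k$. Both functions
are zero elsewhere, and they have the required regularity.

Suppose that the supremum is finite. The measure $\EE\rho_t$ is the law of $X(t)$, and $|X(t)-L_0(t)|\le2$
for $t\le2$. Also $|\zeta_ke^{in\cdot}|_{H^{-a}}\le C_an^{-a}$ for $a\ge0$. Since $2\sin^2y=1-\cos2y$,
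\[
q_k:=\int_1^2\EE\rho_t\big(\zeta_k\sin^2(n_k\cdot)\big)dt\ge\tfrac12p_k-Cn_k^{-s}.
\]
In case (a) we may assume $s\le\gamma+1$. For $f_k=\zeta_k\cos(n_k\cdot)$ we have
$bf_k'=-\zeta_k\sin^2(n_k\cdot)+O(n_k^{-1})$ and $|f_k|_{H^{-s}}+|Af_k|_{H^{-s}}\le Cn_k^{\gamma-s}$.
Equation \eqref{zakai} on $[1,2]$ then gives $q_k\le Cn_k^{\gamma-s}$.

In case (b) we have $R_t(w)=\int w|\widehat{g\rho_t}|^2\dxi$. We apply \eqref{id} with
$w=(1+\xi^2)^{s-\gamma/2}e^{-\ep\xi^2}$ and let $\ep\downarrow0$. Since $\Psi=2|\xi|^\gamma$, this shows that
$\int_1^2\EE|g\rho_t|_{H^{s-\gamma/2}}^2dt<\infty$. Testing $g\rho_t$ against $\zeta_k\sin(n_k\cdot)$ gives
$n_k^{-\delta}q_k\le Cn_k^{\gamma/2-s}$.

In both cases $p_k\le Cn_k^{-a}$ for some $a>0$. This contradicts $p_k\ge n_k^{-1/k}$ and $n_k\to\infty$.
\end{proof}

We now return to copulas. Call a L\'evy copula $H$ \emph{homogeneous} if
$H(\lambda u,\lambda v)=\lambda H(u,v)$ for all $\lambda>0$. This scaling property is used in
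\cite[Appendix B]{FH}, and the Clayton copulas have it.

\begin{cor}\label{corcop}
Let $d=d'=1$. Suppose that $L$ has arbitrary margins and a homogeneous L\'evy copula which is differentiable
in the four open quadrants.
\begin{itemize}
\item[(a)] The following are equivalent: for all $b$ and $g$ as in Section \ref{s2} and almost every $x$, the
filter $\rho^x$ is regular at all $t>0$; the variable $L_0(t)+L_1(t)$ has a square integrable density for all
$t>0$.
\item[(b)] If $\re(\psi_0+\psi_1)(\xi)/\log|\xi|\to\infty$, then $\rho$ is regular at all $t>0$ for every
initial law.
\item[(c)] Let $\nu_1(dy)=y^{-1-\beta}e^{-y}1_{y>0}\,dy$ with $\beta\in(0,2)$. Let
$\nu_0(dy)=|y|^{-1-\alpha}e^{-|y|}dy$ with $\alpha\in(0,2)$, or else let $L_0=0$ and $\alpha=0$. Then Theorem
\ref{main}(v) holds with $\gamma=\max\{\alpha,\beta\}$. If $\gamma>1$, or if $\gamma>1/2$ and $g$ is Lipschitz,
then for each $t>0$ the function $a\mapsto\PP(X(t)>a\mid\CY_t)$ is almost surely continuously differentiable.
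\end{itemize}
\end{cor}

\begin{proof}
By Proposition \ref{copula}, $c\re(\psi_0+\psi_1)\le\Psi\le2\re(\psi_0+\psi_1)$ with $c>0$. By Plancherel's
theorem, the second statement in (a) is therefore equivalent to $t_*=0$. So (a) and (b) follow from Theorem
\ref{main}(ii) and (iii). In (c) we have
$\re\psi_1(\xi)\ge c\,\xi^2\int_0^{1/|\xi|}y^{1-\beta}dy=c'|\xi|^\beta$ for $|\xi|\ge1$, and likewise for
$\psi_0$ if $\alpha>0$. Under the last assumptions, \eqref{sob} holds for some $s>1/2$, so the density is
continuous.
\end{proof}

Part (c) extends \cite[Corollary 3.1]{FH}, which requires $\beta\le1<\alpha$, a smooth $g$ and an initial
density. Some condition on the copula is needed: if $L_1=L_2$ and $L_0=0$, then $\Psi=0$ and $\rho_t^x$ is a
point mass.

\appendix

\section{The second moment of the Zakai equation as an evolution equation}\label{aA}

Put $\nu^\circ=\nu_0+\nu(\cdot\times\{0\})$, and consider on $\RR^{2d}\setminus\{0\}$ the measure
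\[
\nu^\circ\otimes\delta_0+\delta_0\otimes\nu^\circ+\int\nu_{1,z}\otimes\nu_{1,z}\,\nu_2(dz).
\]
Away from the origin both its margins equal $\nu_0+\nu_1$, so it is a L\'evy measure. Let $(Z',Z'')$ be the
L\'evy process with this L\'evy measure whose components have the law of $Z$ and have independent Gaussian
parts. Its generator $A^{(2)}$ satisfies
\[
A^{(2)}(f\otimes f')=Af\otimes f'+f\otimes Af'+\int\Theta_zf\otimes\Theta_zf'\,\nu_2(dz)
\]
for any two functions $f,f'\in C_b^2$. In particular,
\begin{equation}\label{diff}
A^{(2)}e^{i\xi\cdot(x-x')}=-\Psi(\xi)\,e^{i\xi\cdot(x-x')},
\end{equation}
so $\Psi$ is the symbol of the symmetric L\'evy process $Z'-Z''$. We put
\[
\mathbf b(x,x')=(b(x),b(x')),\qquad \mathbf g(x,x')=g(x)\cdot g(x'),\qquad
\CA^{(2)}=\mathbf b\cdot\nabla+A^{(2)},
\]
and denote by $P_t$ the transition semigroup of $d\mathbf X=\mathbf b(\mathbf X)\,dt+d(Z',Z'')$.

\begin{lem}\label{two}
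Let $u$ be a measure valued solution of \eqref{zakai}, or a difference of two such solutions. Let $t_0\le t$,
$\Gamma\in\CY_{t_0}$, and $m_r=\EE[1_\Gamma\,u_r\otimes u_r]$. If $F\in C^{1,2}([t_0,t]\times\RR^{2d})$ and
$F$, $\nabla F$, $\nabla^2F$ and $(\partial_r+\CA^{(2)})F$ are bounded, then
\begin{equation}\label{fw}
m_t(F_t)=m_{t_0}(F_{t_0})+\int_{t_0}^tm_r\big((\partial_r+\CA^{(2)}+\mathbf g)F_r\big)\,dr .
\end{equation}
If $t_0=0$ and $\Gamma=\Omega$, then for every bounded Borel function $G$ on $\RR^{2d}$,
\begin{equation}\label{duh}
m_t(G)=m_0(P_tG)+\int_0^tm_r(\mathbf g\,P_{t-r}G)\,dr .
\end{equation}
\end{lem}

\begin{proof}
The bound on the total mass in the proof of Theorem \ref{wp} does not use this lemma. It shows that $m_r$ is
bounded in total variation. By \eqref{zakai} and Doob's inequality it also gives
$\EE\sup_{r\le T}u_r(f)^2<\infty$ for $f\in C_c^\infty$. For $f,f'\in C_c^\infty$, the martingale parts of
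$u(f)$ and $u(f')$ are square integrable, and their predictable covariation has density
\[
u_r(fg)\cdot u_r(f'g)+\int u_r(\Theta_zf)\,u_r(\Theta_zf')\,\nu_2(dz).
\]
The product rule therefore gives \eqref{fw} for $F=f\otimes f'$. Every function in $C_c^2(\RR^{2d})$ is a limit
in $C^2_b$ of sums of such products, with supports in a fixed compact set. So \eqref{fw} holds for these
functions. By partitioning the time interval, it extends to $F\in C^{1,2}$ with compact support. For general
$F$ we apply it to $\chi_nF$. We may pass to the limit because
\[
\CA^{(2)}(\chi_nF)-\chi_n\CA^{(2)}F=F\,\mathbf b\cdot\nabla\chi_n+A^{(2)}(\chi_nF)-\chi_nA^{(2)}F
\]
is bounded uniformly in $n$ and tends to zero pointwise.

Both sides of \eqref{duh} are finite signed measures in $G$, so we may assume $G\in C_c^\infty$. Let
$\mathbf b_\ep$ be a mollification of $\mathbf b$, and let $P_t^\ep$ be the corresponding semigroup. Then
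$\mathbf b_\ep\to\mathbf b$ uniformly, $\mathbf b_\ep$ is $\ell$-Lipschitz, and its higher derivatives are
bounded. Since the noise is additive, the flow is obtained pathwise from an ordinary differential equation.
Its first derivative is bounded by $e^{\ell t}$, and its higher derivatives by deterministic constants
depending on $\ep$. Thus $F_r=P^\ep_{t-r}G$ has bounded spatial derivatives, satisfies
$|\nabla F_r|\le e^{\ell t}|\nabla G|_\infty$, and solves Kolmogorov's backward equation with drift
$\mathbf b_\ep$. Consequently
\[
(\partial_r+\CA^{(2)})F_r=(\mathbf b-\mathbf b_\ep)\cdot\nabla F_r\to0
\]
uniformly. By Gronwall's lemma, $F_r\to P_{t-r}G$ uniformly as well. Now \eqref{duh} follows from \eqref{fw}.
\end{proof}

Take $u=\rho$ and iterate \eqref{duh}. The resulting series shows that $\EE[\rho_t^x\otimes\rho_t^x]$ is
measurable in $x$, and that
\begin{equation}\label{dom}
\EE[\rho_t\otimes\rho_t]\le e^{|g|_\infty^2t}\,(\pi_0\otimes\pi_0)P_t,\qquad\text{with equality if } g=0 .
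\end{equation}
If $g=0$, then $\rho_t$ is the conditional law of $X(t)$ given $L_2$. Taking also $b=0$ and $\pi_0=\delta_0$,
we obtain
\begin{equation}\label{free}
\EE\,\big|\EE[e^{i\xi\cdot Z(t)}\mid L_2]\big|^2=e^{-t\Psi(\xi)} .
\end{equation}

\section{L\'evy copulas and the residual symbol}\label{aB}

Let $d=d'=1$. We recall the following from \cite[Theorem 3.6 and its proof]{KT}. A L\'evy copula $H$ defines a
measure $\mu_H$ on $(-\infty,\infty]^2\setminus\{(\infty,\infty)\}$ which assigns to each rectangle its
$H$-volume. On $\RR$, both margins of $\mu_H$ are Lebesgue measure. If $L$ has copula $H$, then $\nu$ is the
restriction to $\RR^2\setminus\{0\}$ of the image of $\mu_H$ under $(U_1^{-1},U_2^{-1})$. Here $U_i^{-1}$ is the
generalized inverse of the tail integral of $\nu_i$, and $U_i^{-1}(\infty)=0$.

Let $r_H$ be the smallest constant such that
\[
\int_{\RR^2}|F(u)G(v)|\,\mu_H(du,dv)\le r_H|F|_{L^2}|G|_{L^2},\qquad F,G\in L^2(\RR).
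\]
By the Cauchy--Schwarz inequality, $r_H\le1$. The analogous constant for $\nu$ is the maximal correlation of
$L_1$ and $L_2$, see \cite[Theorem 1.2]{ChCh}. The scaling argument below parallels the stable case treated there.

\begin{prop}\label{copula}
For every L\'evy copula $H$ and all margins,
\[
2\re\psi_0+2(1-r_H^2)\re\psi_1\le\Psi\le2\re\psi_0+2\re\psi_1 .
\]
If $H$ is homogeneous and differentiable in the four open quadrants, then $r_H<1$.
\end{prop}

\begin{proof}
Fix $\xi$. Let $F(u)=e^{i\xi U_1^{-1}(u)}-1$. Let $G(v)=\overline{\phi_z(\xi)}$ if $z=U_2^{-1}(v)\ne0$, and
$G(v)=0$ otherwise. Then $|F|_{L^2}^2=2\re\psi_1(\xi)$ and
\[
|G|_{L^2}^2=\int|\phi_z(\xi)|^2\nu_2(dz)=\int_{\RR^2}F(u)G(v)\,\mu_H(du,dv)\le r_H|F|_{L^2}|G|_{L^2}.
\]
So the integral in \eqref{Psi} lies between $0$ and $2r_H^2\re\psi_1(\xi)$. This is the first assertion.

Now let $H$ be homogeneous. The axes are null sets for $\mu_H$. For $i,j\in\{-1,1\}$ let
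$Q_{ij}=\{iu>0,\ jv>0\}\subset\RR^2$ and
\[
\lambda_{ij}(B)=\mu_H\big(Q_{ij}\cap\{|v|\le1,\ |u/v|\in B\}\big),\qquad B\subset(0,\infty).
\]
By homogeneity, the restriction of $\mu_H$ to $Q_{ij}$ is the image of $dy\,\lambda_{ij}(dq)$ under
$(y,q)\mapsto(iqy,jy)$, $y>0$. Put
\[
p_{ij}=\int\lambda_{ij}(dq),\qquad p'_{ij}=\int q^{-1}\lambda_{ij}(dq),\qquad
a_{ij}=\int q^{-1/2}\lambda_{ij}(dq).
\]
Since the margins are Lebesgue measure, $\sum_ip_{ij}\le1$ and $\sum_jp'_{ij}\le1$. If $\lambda_{ij}$ were a
nonzero point mass at $q$, then $|H(u,v)|=p_{ij}\min\{|u|/q,|v|\}$ on $Q_{ij}$, which is not differentiable.
Hence the Cauchy--Schwarz inequality $a_{ij}^2\le p_{ij}p'_{ij}$ is strict whenever $\lambda_{ij}\ne0$. So there
is $\vartheta<1$ with $a_{ij}\le\vartheta(p_{ij}p'_{ij})^{1/2}$ for all $i,j$. For $F,G\in L^2(\RR)$, let $F_i$
and $G_j$ be the norms of $F$ and $G$ on the corresponding half lines. The Cauchy--Schwarz inequality, first in
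$y$ and then in $(i,j)$, gives
\[
\int_{\RR^2}|FG|\,d\mu_H\le\sum_{i,j}a_{ij}F_iG_j
\le\vartheta\Big(\sum_{i,j}p'_{ij}F_i^2\Big)^{1/2}\Big(\sum_{i,j}p_{ij}G_j^2\Big)^{1/2}
\le\vartheta|F|_{L^2}|G|_{L^2}.\qedhere
\]
\end{proof}

\begin{ex}
The Clayton copula with parameters $\theta>0$ and $\eta\in[0,1]$ is
\[
H(u,v)=(|u|^{-\theta}+|v|^{-\theta})^{-1/\theta}\big(\eta1_{uv\ge0}-(1-\eta)1_{uv<0}\big).
\]
Here $\lambda_{ij}$ is $\eta$ or $1-\eta$ times the probability measure
$(1+\theta)q^\theta(1+q^\theta)^{-2-1/\theta}dq$, and $p_{ij}=p'_{ij}$. A beta integral gives
\[
r_H\le\frac{\Gamma(1+\frac1{2\theta})^2}{\Gamma(1+\frac1\theta)}<1 .
\]
\end{ex}

\section{Application of H\"older's inequality for Schatten norms}\label{aC}

Let $\|\cdot\|_q$ be the Schatten norm of order $q\in[1,\infty]$ for operators on $\ell^2$, where
$\|\cdot\|_\infty$ is the operator norm. We need two facts. The first is H\"older's inequality
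$\|BB'\|_q\le\|B\|_{q_1}\|B'\|_{q_2}$ for $1/q=1/q_1+1/q_2\le1$; see \cite[Chapter 2]{Si}. The second is that
entrywise multiplication by a positive semidefinite matrix with unit diagonal is a contraction for every
$\|\cdot\|_q$. For $q=\infty$ this is Schur's theorem \cite[Chapter 3]{Pa}. The case $q=1$ follows by duality, and
the others by interpolation.

\begin{lem}\label{schatten}
Let $B$ be a finite product, in any order, of independent random bounded operators
$D_1,\dots,D_n,U_1,\dots,U_l$ on $\ell^2(I)$, where $I$ is countable and $n\ge1$. Suppose that each $D_k$ is a
diagonal contraction with $\EE|D_k(\xi)|^2=a(\xi)>0$ for $\xi\in I$. Then
\[
\EE\|B\|_2^2\le\prod_{j=1}^l\EE\|U_j\|_\infty^2\ \sum_{\xi\in I}a(\xi)^n .
\]
\end{lem}

\begin{proof}
We may assume that $\Sigma=\sum a(\xi)^n$ and all $\EE\|U_j\|_\infty^2$ are finite. By independence, $\EE[B^*B]$ is
obtained from the identity by applying successively the maps $M\mapsto\EE[O^*MO]$, where $O$ runs through the
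factors of $B$ from left to right. For $O=U_j$, this map increases each Schatten norm by at most the factor
$\EE\|U_j\|_\infty^2$. For $O=D_k$, a comparison of entries gives $\EE[D_k^*MD_k]=SM'S$. Here
$S=\operatorname{diag}(\sqrt a)$, and $M'$ is the entrywise product of $M$ with the matrix
\[
\big(a(\xi)a(\eta)\big)^{-1/2}\,\EE\big[\overline{D_k(\xi)}D_k(\eta)\big],\qquad\xi,\eta\in I .
\]
This matrix is positive semidefinite with unit diagonal, and $\|S\|_{2n}^2=\Sigma^{1/n}$. Therefore
\[
\|\EE[D_k^*MD_k]\|_{n/i}\le\Sigma^{1/n}\|M\|_{n/(i-1)},\qquad 1\le i\le n .
\]
We start from $\|\mathrm{Id}\|_\infty=1$ and use this bound at the $i$-th diagonal factor. At the end we have
estimated $\|\EE[B^*B]\|_1=\EE\|B\|_2^2$ as claimed.
\end{proof}

\begin{thm}\label{thmC}
Under the assumptions of Section \ref{s2}, estimate \eqref{HS} holds for every $t>t_*$.
\end{thm}

\begin{proof}
\emph{Step 1: removal of $g$ and of the large jumps.} Let $X^x$ be the signal started at $x$, and let $\mu^x$ be
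the conditional law of $X^x(t)$ given $L_2$. We test \eqref{dom} against a Gaussian density in $x-x'$ and let its
variance tend to zero. This gives $\EE|\rho_t^x|_{L^2}^2\le e^{|g|_\infty^2t}\,\EE|\mu^x|_{L^2}^2$.

Remove from $L_0$ the jumps with $|\Delta L_0|>1$, and from $L$ those with $|\Delta L_1|>1$. The removed jumps are
independent of the remaining processes $\bar L_0,\bar L$. By \eqref{var}, the residual symbol of
$(\bar L_0,\bar L)$ satisfies
\[
\bar\Psi\ge\Psi-4(\nu_0+\nu_1)(\{|y|>1\}),
\]
so its critical time is at most $t_*$. By Jensen's inequality for the characteristic functions,
$\EE|\mu^x|_{L^2}^2$ can only increase if we condition on $\bar L_2$ and on all removed jumps. Freeze the latter, and
let $J(r)$ be their contribution to $Z(r)$. Let $y(r)=x_0+\int_0^rb(y(r'))dr'+J(r)$. Then $X^x-y$ starts at $x-x_0$,
is driven by $\bar L_0+\bar L_1$, and has the drift $b(y(r)+\cdot)-b(y(r))$. Translations preserve the $L^2$-norm.

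We may therefore assume that the jumps of $Z$ are bounded by one, and that the drift $b(r,x)$ is deterministic,
measurable, $\ell$-Lipschitz in $x$, and satisfies $b(r,0)=0$. We have to bound
$\int_{|x|\le1}\EE|\mu^x|_{L^2}^2dx$ uniformly over these drifts. Choose an integer $N\ge2$ and $t_1$ such that
$t_*<t_1<t_2:=t(1-1/N)$. Divide $[0,t]$ into consecutive intervals $I_1,\dots,I_N$ of equal length.

\emph{Step 2: periodic drifts.} Suppose in addition that $b$ is $p\ZZ^d$-periodic in $x$, with $p\ge1$. Let
$\TT=\RR^d/p\ZZ^d$. Let $G$ be an event determined by the increments of $Z$ on one interval $I_i$, and put
$\mu^{x,G}=\PP(G\cap\{X^x(t)\bmod p\in\cdot\}\mid L_2)$. We claim that
\begin{equation}\label{torus}
\int_\TT\EE|\mu^{x,G}|_{L^2(\TT)}^2\,dx\le Cp^d\,\PP(G),
\end{equation}
with $C$ independent of $b$, $p$ and $G$. By Parseval's identity, the left side equals $\EE\|B\|_2^2$, where $B$ is
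the random operator on $L^2(\TT)$ given by $Bf(x)=\EE[1_Gf(X^x(t))\mid L_2]$.

Divide the intervals other than $I_i$ into $n$ steps in total, each of length $\tau=t_2/n$. Here $n$ is a multiple
of $N-1$. On each step, follow the ordinary differential equation with drift $b$, and add the increment $\Delta Z$ at
the end. On $I_i$ keep the original equation. Let $B_n$ be the operator corresponding to this scheme. The increments
of $(Z,L_2)$ on disjoint intervals are independent. Hence, given $L_2$, the pieces of $Z$ are independent, and the
conditional law of each piece depends only on the corresponding piece of $L_2$. So $B_n$ is a product of independent
factors of three kinds.
\begin{itemize}
\item Each step contributes the composition with the deterministic flow. The inverse flow is $e^{\ell\tau}$-Lipschitz,
so this factor has squared norm at most $e^{d\ell\tau}$.
\item Each step contributes $f\mapsto\EE[f(\cdot+\Delta Z)\mid L_2]$. This is a diagonal contraction in the Fourier
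basis. By \eqref{free}, its entry at $\xi\in(2\pi/p)\ZZ^d$ has second moment $e^{-\tau\Psi(\xi)}$.
\item The interval $I_i$ contributes the conditional expectation of $1_G$ times the composition with the stochastic flow.
Its norm is at most $e^{d\ell t/(2N)}\PP(G\mid L_2)$, so its mean square norm is at most $e^{d\ell t/N}\PP(G)$.
\end{itemize}
Lemma \ref{schatten} gives
\[
\EE\|B_n\|_2^2\le e^{d\ell t}\,\PP(G)\sum_{\xi\in(2\pi/p)\ZZ^d}e^{-t_2\Psi(\xi)} .
\]
The scheme is the equation driven by a path which converges to $Z$ in $L^1(0,t)$ and agrees with $Z$ at time $t$. By
Gronwall's lemma, its terminal value converges to $X^x(t)$. So the matrix entries of $B_n$ converge to those of $B$, and by
Fatou's lemma the same bound holds for $B$. Finally, the subadditivity of $\sqrt\Psi$ gives
$t_1\Psi(\xi+\eta)\le t_2\Psi(\xi)+C$ for $\eta\in[0,2\pi]^d$. The sum above is therefore at most
$Cp^d\int e^{-t_1\Psi}d\xi$. This proves \eqref{torus}.

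\emph{Step 3: localization.} Let $\omega_i=\sup_{r,r'\in I_i}|Z(r)-Z(r')|$ and $G_{i,k}=\{k-1\le\omega_i<k\}$. The events
\[
\Omega_{i,k}=G_{i,k}\cap\{\textstyle\max_j\omega_j<k\},\qquad 1\le i\le N,\ k\ge1,
\]
cover $\Omega$. On $\Omega_{i,k}$, Gronwall's lemma gives $|X^x(r)|\le a_k:=(1+Nk)e^{\ell t}$ for $|x|\le1$ and $r\le t$. Let
$\theta_k:\RR^d\to\RR^d$ apply to each coordinate the $4a_k$-periodic, $1$-Lipschitz function which is the identity on
$[-a_k,a_k]$. The drift $b(r,\theta_k(x))$ is of the kind considered in Step 2, with $p=4a_k$. On $\Omega_{i,k}$ it produces
the same solution as $b$. Thus the measure $\PP(\Omega_{i,k}\cap\{X^x(t)\in\cdot\}\mid L_2)$ is carried by $[-a_k,a_k]^d$, and
on this cube it is dominated by the corresponding measure $\mu^{x,G_{i,k}}$. By \eqref{torus} and Minkowski's inequality,
\[
\Big(\int_{|x|\le1}\EE|\mu^x|_{L^2}^2\,dx\Big)^{1/2}
\le C\sum_{i=1}^N\sum_{k\ge1}\big(k^d\,\PP(\omega_i\ge k-1)\big)^{1/2}.
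\]
Since $Z$ has bounded jumps, $\omega_i$ has moments of all orders. The series therefore converges, and it does not depend on
the drift.
\end{proof}

\end{document}
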